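\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\wh}{\widehat{w}_n}
\newcommand{\Uh}{\widehat{U}}

\begin{document}
\title{An Elementary Proof of the Excess Risk Guarantee\\
for Non-oblivious Randomized Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of Xu, Yang, Zhang and Yang (2017) for regularized empirical risk minimization on a subspace computed from the training data. The original argument combines Fenchel duality with a fast-rate theorem for strongly convex objectives, which in turn rests on peeling, Rademacher complexity bounds and McDiarmid's inequality. We replace these tools by one use of strong convexity and one induction over the training examples. The only probabilistic inequalities we take as known are Jensen's and Markov's. The theorem is recovered in full, and its constant $32$ can be lowered to $\frac12\log 2$. The proof also covers the optimized regularization parameter, which depends on the sample.
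\end{abstract}

\section{Introduction}
A linear predictor on very many features becomes cheaper to train once the features are projected onto a small subspace. An oblivious reduction draws this subspace without looking at the data. A non-oblivious reduction builds it from a random sketch of the data matrix, so that the matrix changes little under projection. The main theorem of \citet{xu} says that the second approach generalizes well: with $n$ examples, the excess risk is $O(1/\sqrt n)$ plus a multiple of the spectral-norm approximation error divided by $\sqrt n$.

The difficulty is that the subspace, the approximation error and the learned model all depend on the same sample. Xu et al.\ bound the optimization error of the reduced model by comparing two dual problems. They then invoke the main theorem of \citet{sss}, which controls all approximate minimizers at once. Most of the work lies in that theorem. Its proof cuts the parameter space into shells, reweights the loss on each shell, and applies McDiarmid's inequality and symmetrization to the reweighted class. It then bounds a Rademacher complexity for each shell, sums over the shells, and solves for a critical level.

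We prove the theorem directly. Fix a comparison point, and let $r$ be its distance from the reduced model. Strong convexity gains $\lambda r^2/2$, where $\lambda$ is the regularization parameter. The projection costs a term linear in $r$. Passing from empirical to expected risk costs a fraction of the gain plus $O(1/(\lambda n))$. Maximizing the resulting quadratic in $r$ gives the bound. Only the passage to expected risk involves probability, and we prove it on all of $\R^d$ at once by adding one example at a time. No duality, shells, ghost sample, complexity measure or concentration theorem is needed.

\section{Related Work}
Later analyses of regularized objectives take other routes. \citet[Proposition~4.6]{bach} uses convexity to work on a single level set. That argument concerns the exact minimizer over the whole space, and it still calls on symmetrization, contraction and McDiarmid's inequality. \citet{dv} study convex Lipschitz losses on Nystr\"om subspaces by empirical process methods, and their basic bound carries $\log\log$ terms. \citet{nn} obtain the rate $\log(1/\delta)/(\lambda n)$ for general strongly convex Lipschitz losses from a new moment inequality for dependent sums. An optimization error enters their bound through its square root, whereas Xu et al.\ need it to enter linearly. None of these statements yields the theorem considered here.

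The closest work in method is on offset processes, in which a negative quadratic term replaces explicit localization. \citet{lr} bound the Laplace transform of such a process by symmetrization and contraction in the setting of aggregation. \citet{lrs} develop offset Rademacher complexity for the square loss. \citet{krv} derive general exponential tail bounds from an exponential Efron--Stein inequality, for estimators satisfying a deterministic ``offset condition'' akin to our Lemma~\ref{lem:opt}. We take the offset and the use of its Laplace transform from these papers.

Two more ingredients have known origins. Lemma~\ref{lem:two} is the one-coordinate step of the contraction principle of \citet[Theorem~4.12]{lt}, specialized to the exponential function. We prove it in a few lines, without the usual case analysis. Potentials of the form $\exp(\|v\|^2/2k)$ are familiar from online learning \citep{mo}, and proving a probabilistic inequality by a one-step property of a potential is Burkholder's method \citep[see][]{frs}. Our contribution is the proof assembled from these ideas, in which a single induction step does the work of symmetrization, contraction and concentration.

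\section{Preliminaries}
Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)$ with $x\in\R^d$, and let $X=(x_1,\dots,x_n)\in\R^{d\times n}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Throughout, $\|x\|\le R$, and the loss $\ell(\cdot,y)$ is non-negative, convex and $G$-Lipschitz, with $\E\,\ell(0,y)<\infty$ so that risks are finite. Xu et al.\ leave convexity implicit, but both of their lemmas use it, and the last part of the appendix shows that their theorem fails without it. We take $G,R,B>0$ and $\delta\in(0,1)$.

The expected and empirical risks, and their versions regularized by $\lambda>0$, are
\begin{align*}
L(w)&=\E\,\ell(w^\top x,y), & \bar F(w)&=L(w)+\frac\lambda2\|w\|^2,\\
L_n(w)&=\frac1n\sum_{i=1}^n\ell(w^\top x_i,y_i), & F(w)&=L_n(w)+\frac\lambda2\|w\|^2.
\end{align*}
The excess risk of $w$ relative to $w_*$ is $\ER(w,w_*)=L(w)-L(w_*)$. Recall that a $\lambda$-strongly convex function exceeds its minimum by at least $\lambda r^2/2$ at distance $r$ from its minimizer.

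\section{Non-Oblivious Randomized Reduction}
The algorithm of Xu et al.\ draws a random matrix $\Omega\in\R^{n\times m}$ and computes the left singular vectors $\Uh$ of $Y=X\Omega$. It runs regularized empirical risk minimization on the features $\Uh^\top x_i$ and maps the solution back to $\R^d$ by $\Uh$. Since $\Uh$ has orthonormal columns, the resulting model is
\[
\wh=\arg\min\{F(w): P_Yw=w\},\qquad P_Y=\Uh\Uh^\top .
\]
We use only that $P_Y$ is an orthogonal projection. It may depend on the sample in any way. We abbreviate the scaled matrix approximation error by
\[
\eta=\frac{G}{\sqrt n}\,\|X-P_YX\| .
\]

\subsection{Excess Risk Bound}
We state three lemmas and then the theorem. The appendix proves them in the same order. The first lemma is deterministic. It compares $\wh$ with an arbitrary point and keeps the negative quadratic term.

\begin{lemma}\label{lem:opt}
For every $\lambda>0$ and $u\in\R^d$,
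\[
F(\wh)-F(u)\le \eta\,\|\wh-u\|-\frac\lambda2\|\wh-u\|^2 .
\]
\end{lemma}

The second lemma lets us replace the loss of one example by a linear function.

\begin{lemma}\label{lem:two}
Let $H:\R^d\to(0,\infty)$, and put $\Phi(f)=\sup_h H(h)e^{f(h)}$ for $f:\R^d\to\R$. If $f(0)=g(0)=0$ and $|f(h)-f(h')|\le|g(h)-g(h')|$ for all $h,h'$, then
\[
\Phi(f)+\Phi(-f)\le\Phi(g)+\Phi(-g).
\]
\end{lemma}

Applying it once per example gives a deviation bound that holds on the whole space.

\begin{lemma}\label{lem:dev}
Fix $u\in\R^d$ and $\mu>0$. With probability at least $1-\delta$, every $w\in\R^d$ satisfies
\[
L(w)-L(u)\le L_n(w)-L_n(u)+\frac\mu2\|w-u\|^2+\frac{8G^2R^2\log(\sqrt2/\delta)}{\mu n}.
\]
\end{lemma}

For $\mu<\lambda$, the quadratic term of Lemma~\ref{lem:opt} absorbs that of Lemma~\ref{lem:dev}, and the theorem follows.

\begin{thm}\label{thm:main}
Fix $a>0$ and $T\ge\log(\sqrt2/\delta)$.

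\noindent{\rm(i)} For any fixed $\lambda>0$, with probability at least $1-\delta$, every $w_*$ with $\|w_*\|\le B$ satisfies
\begin{equation}\label{eq:main}
\ER(\wh,w_*)\le\frac{\lambda B^2}{2}+\frac{G^2(1+a)}{2\lambda n}\|X-P_YX\|^2+\frac{8(1+1/a)G^2R^2T}{\lambda n}.
\end{equation}
{\rm(ii)} If $\lambda$ is chosen to minimize the right side of \eqref{eq:main}, then with probability at least $1-\delta$, every $w_*$ with $\|w_*\|\le B$ satisfies
\begin{equation}\label{eq:tuned}
\ER(\wh,w_*)\le\frac{GB\sqrt{1+a}}{\sqrt n}\|X-P_YX\|+\frac{4GRB\sqrt{(1+1/a)T}}{\sqrt n}.
\end{equation}
\end{thm}

\noindent{\bf Remark:} The choice $T=32+\log(1/\delta)$ gives exactly the two bounds in Theorem~1 of \citet{xu}, so the matrix approximation estimates they quote for particular sketches $\Omega$ apply unchanged. The choice $T=\frac12\log2+\log(1/\delta)$ is also allowed.

\medskip
\noindent{\bf Remark:} The minimizing $\lambda$ in (ii) depends on the sample through $\|X-P_YX\|$, so it cannot simply be substituted into a bound proved for fixed $\lambda$. Our proof covers it because the event in Lemma~\ref{lem:dev} does not involve $\lambda$.

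\section{Conclusions}
The excess risk guarantee for non-oblivious randomized reduction follows from two inequalities in the distance to a fixed comparison point. One is a direct consequence of strong convexity, and the other is proved by induction over the sample. Together they give the theorem from first principles, with a smaller constant and with the data-dependent choice of $\lambda$ included.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:opt}}
Write $P=P_Y$ and $r=\|\wh-u\|$. The function $F_P(w)=L_n(Pw)+\frac\lambda2\|w\|^2$ is $\lambda$-strongly convex. It is minimized at $\wh$, because $F_P(w)\ge F(Pw)\ge F(\wh)=F_P(\wh)$. Hence
\[
F(\wh)+\frac\lambda2r^2\le F_P(u)=F(u)+L_n(Pu)-L_n(u).
\]
By the Lipschitz property, the Cauchy--Schwarz inequality and $(I-P)\wh=0$,
\[
L_n(Pu)-L_n(u)\le\frac Gn\sum_{i=1}^n|x_i^\top(I-P)u|
\le\frac G{\sqrt n}\,\|X^\top(I-P)(u-\wh)\|\le\eta r.
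\]
The two displays give the lemma.\qed

\subsection{Proof of Lemma \ref{lem:two}}
Let $M\ge N>0$ be the two numbers $\Phi(\pm g)$, which we may assume finite. Fix $h,h'$, and put $s=H(h)e^{f(h)}$ and $t=H(h')e^{-f(h')}$. The hypotheses give $|f|\le|g|$, so $s,t\le M$. They also give
\[
st\le H(h)H(h')\,e^{|g(h)-g(h')|}\le MN.
\]
Expanding $(M-s)(M-t)\ge0$ yields $s+t\le M+st/M\le M+N$. Take the supremum over $h$ and $h'$.\qed

\subsection{Proof of Lemma \ref{lem:dev}}
Put $\tau=4GR/\mu$ and $z_i=x_i/R$, and for $h\in\R^d$ define
\[
f_i(h)=\frac{\ell((u+\tau h)^\top x_i,y_i)-\ell(u^\top x_i,y_i)}{\tau GR},
\qquad
S_j(h)=\sum_{i=1}^j\frac{\bar f(h)-f_i(h)}2-n\|h\|^2,
\]
where $\bar f(h)=\E f_1(h)$. Then $\|z_i\|\le1$, $f_i(0)=0$ and $|f_i(h)-f_i(h')|\le|z_i^\top(h-h')|$. Let $\psi_k(v)=k^{-1/2}e^{\|v\|^2/(2k)}$. We show by induction on $j=0,\dots,n$ that
\begin{equation}\label{eq:ind}
V_j(v):=\E\sup_h e^{v^\top h+S_j(h)}\le\sqrt{2n}\;\psi_{2n-j}(v)\qquad\text{for all }v\in\R^d.
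\end{equation}
(By continuity, the suprema may be taken over $\mathbb Q^d$, so they are measurable.) For $j=0$, both sides equal $e^{\|v\|^2/(4n)}$.

Suppose \eqref{eq:ind} holds for some $j<n$. Condition on the first $j$ examples, and let $\E'$ average over the next one. Take $H(h)=e^{v^\top h+S_j(h)}$, $f=f_{j+1}$ and $g(h)=z_{j+1}^\top h$ in Lemma~\ref{lem:two}. The functional $\Phi$ is convex, and $\Phi(\bar f)\le\E'\Phi(f)$ because $e^{\bar f(h)}\le\E'e^{f(h)}$ for each $h$. Therefore
\[
\E'\,\Phi\Big(\frac{\bar f-f}2\Big)
\le\E'\,\frac{\Phi(f)+\Phi(-f)}2
\le\E'\,\frac{\Phi(g)+\Phi(-g)}2 .
\]
Since $z_{j+1}$ is independent of $S_j$, taking expectations gives
\[
V_{j+1}(v)\le\E\,\frac{V_j(v+z_{j+1})+V_j(v-z_{j+1})}2 .
\]
The induction closes because, for $\|z\|\le1$ and $k=2n-j\ge2$,
\[
\frac{\psi_k(v+z)+\psi_k(v-z)}2
=\frac{e^{(\|v\|^2+\|z\|^2)/(2k)}}{\sqrt k}\cosh\frac{v^\top z}k
\le\sqrt{\frac{e^{1/k}}k}\;e^{\frac{\|v\|^2}2\left(\frac1k+\frac1{k^2}\right)}
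\le\psi_{k-1}(v).
\]
Here we used $\cosh t\le e^{t^2/2}$, $e^{1/k}\le\frac k{k-1}$ and $\frac1k+\frac1{k^2}\le\frac1{k-1}$.

At $j=n$ and $v=0$, \eqref{eq:ind} reads $\E\sup_he^{S_n(h)}\le\sqrt2$. By Markov's inequality, $\sup_hS_n(h)\le\log(\sqrt2/\delta)$ with probability at least $1-\delta$. For $w=u+\tau h$ we have
\[
S_n(h)=\frac{\mu n}{8G^2R^2}\Big[L(w)-L(u)-L_n(w)+L_n(u)-\frac\mu2\|w-u\|^2\Big],
\]
so this is the claimed bound.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Put $p=\eta\sqrt{1+a}$ and $q=4GR\sqrt{(1+1/a)T/n}$. The right sides of \eqref{eq:main} and \eqref{eq:tuned} are $\frac{\lambda B^2}2+\frac{p^2+q^2}{2\lambda}$ and $B(p+q)$.

Fix a non-random point $u$ and a non-random $\lambda_0>0$, and work on the event of Lemma~\ref{lem:dev} with $\mu=\lambda_0/(1+1/a)$. Every $\lambda\ge\lambda_0$ satisfies $\lambda-\mu\ge\lambda/(1+a)$. Since $\bar F-F=L-L_n$, Lemmas~\ref{lem:opt} and~\ref{lem:dev} give, for all such $\lambda$ and with $r=\|\wh-u\|$,
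\begin{equation}\label{eq:key}
L(\wh)\le\bar F(\wh)\le\bar F(u)+\eta r-\frac{\lambda r^2}{2(1+a)}+\frac{q^2}{2\lambda_0}
\le\bar F(u)+\frac{p^2}{2\lambda}+\frac{q^2}{2\lambda_0}.
\end{equation}

(i) Take $\lambda_0=\lambda$, and let $u$ minimize $\bar F$. Then $\bar F(u)\le L(w_*)+\lambda B^2/2$, so \eqref{eq:key} gives \eqref{eq:main}.

(ii) Take $\lambda_0=q/B$, and let $u$ minimize $L$ on the ball $\|w\|\le B$. Again $\bar F(u)\le L(w_*)+\lambda B^2/2$. The minimizing parameter $\lambda=\sqrt{p^2+q^2}/B$ satisfies $\max(p,q)\le\lambda B\le p+q$. In particular $\lambda\ge\lambda_0$, and \eqref{eq:key} gives
\[
\ER(\wh,w_*)\le\frac{B(p+q)}2+\frac{Bp}2+\frac{Bq}2=B(p+q),
\]
which is \eqref{eq:tuned}.\qed

\subsection{Why the Loss Must Be Convex}
This example is not part of the proof. It shows that stating convexity explicitly does not weaken the theorem. Let $d=1$, $x=1$, $P_Y=1$ and $\lambda=B=a=1$, and let $y$ be a uniform random sign. The non-convex loss
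\[
\ell(t,y)=3-\big(\tfrac12+n^{-1/2}+y\big)\min(t^2,1)
\]
is non-negative and $5$-Lipschitz. If $\bar y$ is the average of the labels, then
\[
F(w)=3-(n^{-1/2}+\bar y)\min(w^2,1)+\tfrac12\max(w^2-1,0).
\]
Thus $\wh=0$ whenever $\bar y<-n^{-1/2}$. By the central limit theorem, this event has probability above $0.15$ for large $n$. On it, $\ER(\wh,1)=\frac12+n^{-1/2}$. The right side of \eqref{eq:main} with $\delta=0.1$ and $T=32+\log10$ is only $\frac12+O(1/n)$, so the bound fails for large $n$.

\end{document}
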